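# Limits of convex losses for log-concave 3d regression

Claude

*Autonomous unpublished manuscript*

## Abstract

When a network predicts a distribution over 3d position, its negative log likelihood should ideally be convex both in the position and in the network output. We show that these two requirements conflict for cameras. Consider a continuous map from unconstrained outputs to log-concave densities in front of the camera. Suppose it can freely set the mean, a small depth variance, and a small covariance for a lateral error uncorrelated with depth. Then the loss cannot be convex in the output for every ground truth in an open set, whatever the number of outputs.

We also count how much a convex head can predict. If it makes one sufficiently concentrated prediction, then on some ball of positions its log-concave densities depend on at most 9 linear features of the output. The bound is 8 for densities in front of the camera, 6 if they are also aligned with the viewing ray, and 3 for densities inside the field of view. All four bounds are attained.

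Finally, for a bounded depth range we construct seven-output losses which are convex and Lipschitz everywhere. They relax log-concavity or normalization only for the least certain predictions.

## 1 Introduction

Predicted distributions over 3d position are used for multi-view fusion, tracking and planning. Two kinds of convexity are useful for them. 1) If the negative log likelihood is convex in the position, fusing several views is a convex problem. 2) If it is convex in the network output, the loss adds no spurious local minima in output space, and fitting a linear last layer is a convex problem.

Mohlin & Sullivan (2023) introduced the *Projected Huber Distribution* with both goals. It has seven parameters: three for the position, three for the uncertainty in the image and one for the uncertainty in depth. They prove the first kind of convexity, and claim the second on part of the output space.

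We ask whether a better activation, more outputs or another distribution can give both kinds everywhere. Our results are as follows.

- The answer is no for every continuous head whose predictions lie in front of the camera and have freely adjustable mean, lateral uncertainty and depth uncertainty (Proposition 1). No parametric form is assumed.
- For convex heads which make a concentrated prediction, we find the sharp bound on the number of output features which act on some ball of positions (Proposition 2). For the Projected Huber Distribution, only six features can have any effect (Corollary 3).
- We construct an activation which gives a convex Lipschitz loss on a bounded depth range, once log-concavity or normalization is slightly relaxed (Propositions 5 and 6).

## 2 Prior work

Log-concave location-scale families have a convex negative log likelihood when they are parameterized by the inverse scale and the scaled location (Pratt, 1981). These parameters are constrained, so a network needs an activation to produce them. Mohlin et al. (2021) remap the eigenvalues of a symmetric matrix. Their Huber loss has bounded gradients and is convex where all eigenvalues exceed a threshold. Mohlin & Sullivan (2023) extend this design to depth. Section 4.1 shows that their depth loss is not convex in the claimed region either, and gives coordinates in which it is.

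Recent work uses Gaussian and log-normal depth heads (Bergkvist et al., 2026), and fuses Gaussians which are elongated along the viewing ray (Koleini et al., 2026). The Gaussian puts mass behind the camera, and the log-normal is not log-concave.

For classification, the links which make a proper loss convex are studied by Reid & Williamson (2010) and Reid et al. (2012). Ramaswamy & Agarwal (2016) ask how many outputs a calibrated convex loss *needs*. Our bounds concern how many it can *use*. We know of no earlier bound of this kind for log-concave predictions.

Our tools are standard: estimates for log-concave densities (Lovász & Vempala, 2007), Brouwer degree and the Borsuk–Ulam theorem (Deimling, 1985). Our activation applies the scalarization functional of Gerth & Weidner (1990) to the epigraph of a log normalizing factor. Normalizing a density along a fixed positive function, rather than a constant, also appears in Vigelis & Cavalcante (2013).

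## 3 Motivation

### 3.1 Notation

A position is $v=(x,z)$, with lateral coordinates $x\in\mathbb R^2$ and depth $z$. The camera is at the origin. We rescale the axes using the intrinsics, as in Mohlin & Sullivan (2023), so that the field of view is $\mathrm{FOV}=\{\|x\|_\infty\le z\}$.

The ground truth lies in a nonempty open set $X\subset\mathrm{FOV}$. Our negative results allow any such set. Our constructions use
$$X_D=\{\|x\|_\infty<z,\ 1/D<z<D\},\qquad D>1 .$$
We write $|\cdot|$ for the Euclidean norm, the Frobenius norm or the volume.

A **head** assigns a probability density $p_w$ on $\mathbb R^3$ to every output $w\in\mathbb R^k$. We always assume that the mean $m$ and covariance $C$ of $p_w$ are continuous in $w$. The loss is $\ell(w,v)=-\log p_w(v)$.

The **core** of a density is the ellipsoid $E=\{v:(v-m)^TC^{-1}(v-m)\le 1/81\}$. Equivalently, $E=\{\|v-m\|_E\le1\}$, where
$$\|v-m\|_E^2=\big|L^{-1}\big(x-m_x-b(z-m_z)\big)\big|^2+\frac{(z-m_z)^2}{\tau^2},\tag{1}$$
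$$\tau=\frac{\sqrt{C_{zz}}}9,\qquad b=\frac{C_{xz}}{C_{zz}},\qquad L=\frac{(C_{xx}-C_{zz}bb^T)^{1/2}}9 .$$
Thus $L$ is the lateral size, $b$ the slope and $\tau$ the half-length in depth. The volume is $|E|=\frac{4\pi}3\tau\det L$.

A density, its core, or a pair $(m,C)$ is **ray aligned** if $b=m_x/m_z$. This says that the lateral error $x-z\,m_x/m_z$ is uncorrelated with the depth.

### 3.2 Desired constraints for the head

**Constraint I:** Every prediction is log-concave.

Formally: $\ell(w,\cdot)$ is convex on $\mathbb R^3$ for every $w$, with the value $+\infty$ allowed.

Motivation: This is constraint 5 of Mohlin & Sullivan (2023). It makes fusion convex.

**Constraint II:** Every prediction is in front of the camera.

Formally: $p_w(x,z)=0$ if $z<0$.

Motivation: This is their constraint 3.

**Constraint III:** The position, the lateral uncertainty and the depth uncertainty can be set independently.

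Formally: there is an $\varepsilon_0>0$ such that every ray aligned pair $(m,C)$ with $m\in X$ and $0\prec C\preceq\varepsilon_0I$ is the mean and covariance of some $p_w$.

Motivation: Scale/depth ambiguity stretches the uncertainty along the ray, independently of the precision in the image. This is a version of their constraint 1. Unlike their formula, ours prescribes the mean, since otherwise the depth variance could be changed just by moving the prediction. It also requires the expressed pairs to be ray aligned, but only small covariances are needed. The other predictions of the head need not be aligned.

**Constraint IV:** The loss is convex in the output.

Formally: $\ell(\cdot,v)$ is finite and convex on $\mathbb R^k$ for every $v\in X$.

Motivation: A network can produce any output during training, so the guarantee should cover all of $\mathbb R^k$.

### 3.3 Consequences of these constraints

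**Proposition 1:** For every $k$ and every $X$, no head satisfies constraints I–IV.

Proof sketch: Start at an output with a very precise depth and extrapolate through one with a less precise depth. By convexity the loss keeps growing. A degree argument lets us adjust the second output so that the extrapolated prediction keeps a fixed mean and lateral size. Its loss can then grow only if its core gets longer, and the core cannot cross the camera plane. Full proof in Appendix B.

Next we ask how much remains possible without constraint III. Consider four classes of heads.

| Class | Every prediction is | $r$ |
|---|---|---|
| (a) | log-concave | 9 |
| (b) | log-concave and in front of the camera | 8 |
| (c) | log-concave, in front of the camera and ray aligned | 6 |
| (d) | log-concave and zero outside the field of view | 3 |

Let $Q\subset X$ be a closed ball. A prediction is **confined to $Q$** if its core is in the interior of $Q$ and its density is less than $\varepsilon_Q$ on $\partial Q$. The constant $\varepsilon_Q>0$ depends only on $Q$ and is given in Appendix C.

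**Proposition 2:** Suppose a head in one of these classes satisfies constraint IV and has a prediction confined to $Q$. Then there are an open ball $U\subset Q$ and a linear map $\Pi:\mathbb R^k\to\mathbb R^r$ such that the restriction $p_w|_U$ depends only on $\Pi w$.

All four values of $r$ are optimal. For every closed ball $Q\subset X_D$, each class contains a head with $k=r$ which satisfies these hypotheses on $X_D$, and for which $w\mapsto p_w|_U$ is injective for every open ball $U\subset X_D$.

Proof sketch: Each class has $r$ moments which, together with its support, limit the volume of a core. Given $r+1$ output directions, the Borsuk–Ulam theorem gives arbitrarily distant opposite outputs with the same $r$ moments. Both have bounded loss on a common ball. A convex function which is bounded above on a line is constant in that direction. Full proof in Appendices C and F.

**Corollary 3:** No continuous activation from any $\mathbb R^k$ onto the parameters of the Projected Huber Distribution satisfies constraint IV. If a continuous activation into these parameters satisfies constraint IV and has a confined prediction, then it factors through a linear map to $\mathbb R^6$.

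Proof in Appendix F.

## 4 Method

### 4.1 Convex coordinates for the Projected Huber Distribution

Let $h(s)=s^2/2$ for $0\le s\le1$ and $h(s)=s-1/2$ for $s>1$. The Projected Huber density on $z>0$ is proportional to
$$\exp\Big(-h\big(|A(x-z\mu_p)|/\mu_z\big)-a\max(z/\mu_z,\mu_z/z)\Big).$$

The activation of Mohlin & Sullivan (2023) sets the normalized depth to $\mu_z=1+w_2/a$ when $w_2>0$. Fix any $a>0$ and take the ground truth $z=1$. The depth loss is then
$$w_2+\log(1+w_2/a)+\text{const},$$
which is strictly concave in $w_2$. Their convexity proof leaves out the term $\log\mu_z$ of the normalizing factor.

We use instead the coordinates
$$B=A/\mu_z,\qquad \nu=B\mu_p,\qquad \alpha=a/\mu_z,\qquad \beta=a\mu_z .$$
Up to an absolute constant, the negative log likelihood is
$$h(|Bx-\nu z|)+\max(\alpha z,\beta/z)-\log\det B+\log Z(\alpha,\beta),\tag2$$
where $Z(\alpha,\beta)=\int_0^\infty e^{-\max(\alpha z,\beta/z)}dz$.

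**Proposition 4:** For every $v$ with $z>0$, expression (2) is jointly convex on the whole parameter set $\{B\succ0,\ \nu\in\mathbb R^2,\ \alpha>0,\ \beta>0\}$.

Proof sketch: $Z$ is an integral of log-convex functions. Full proof in Appendix D.

### 4.2 Parameter remapping by a shift

Write a negative log likelihood as $G(\theta,v)+F(\theta)$, where $F$ is the log normalizing factor and $F=+\infty$ for invalid parameters. Choose a direction $\iota$ and a number $\kappa>0$. We define the **shift activation** by
$$t(w)=\min\{t\in\mathbb R:F(w+t\iota)\le\kappa t\},\qquad \theta(w)=w+t(w)\iota,$$
with loss
$$\tilde\ell(w,v)=G(\theta(w),v)+\kappa t(w).\tag3$$

**Proposition 5:** Let $F$ be proper, convex and lower semicontinuous on $\mathbb R^k$. Suppose it is nonincreasing in every direction within distance $\varrho>0$ of $\iota$.

1. The function $t$ is finite, convex and $1/\varrho$-Lipschitz.
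2. We have $\kappa t(w)\ge F(\theta(w))$, with equality if $\theta(w)$ is interior to $\operatorname{dom}F$. Each $\theta\in\operatorname{dom}F$ is reached, with equality, at $w=\theta-F(\theta)\iota/\kappa$. If $\operatorname{dom}F$ is open, the activation is a bijection onto it and (3) is the exact negative log likelihood.
3. If $G(\cdot,v)$ is convex on $\mathbb R^k$ and $G(\theta+t\iota,v)+\kappa t$ is nondecreasing in $t$ for every $\theta$, then $\tilde\ell(\cdot,v)$ is convex on $\mathbb R^k$.

Proof in Appendix E.

Computing $t$ takes one scalar bisection. At interior points where $F$ is smooth, its gradient is $\nabla t=\nabla F/(\kappa-\iota\cdot\nabla F)$.

### 4.3 Two losses with seven outputs

Take $\iota=(I,0,1,1)$ and $\kappa=2D$.

The **gamma head** has parameters $\theta=(B,\nu,\alpha,\gamma)$, with $B\succ0$ and $\alpha,\gamma>0$. Up to an additive constant it is given by
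$$G=h(|Bx-\nu z|)+\alpha z-(\gamma-1)\log z,\qquad F=-\log\det B+\log\Gamma(\gamma)-\gamma\log\alpha .$$

The **floored Huber head** keeps the Projected Huber Distribution. Here $G$ is the first two terms of (2) and $F$ is the last two. We choose any floor $a_0>0$ and restrict $\operatorname{dom}F$ to $a=\sqrt{\alpha\beta}\ge a_0$.

**Proposition 6:** For both heads and every $v\in X_D$, the loss (3) is convex and $16D$-Lipschitz on all of $\mathbb R^7$.

1. The gamma head has an exact negative log likelihood and satisfies constraints II–IV. Its prediction is log-concave whenever the standard deviation of the depth is at most its mean.
2. The floored Huber head satisfies constraints I–III and reaches every Projected Huber Distribution with $a\ge a_0$. Its loss (3) is at least the negative log likelihood, and equals it whenever the predicted $a$ exceeds $a_0$.

Proof in Appendix E.

## 5 Discussion

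Each constraint in Proposition 1 is needed, since any three of them can be met on $X_D$.

| Constraint removed | Head meeting the other three |
|---|---|
| I, log-concavity | the gamma head |
| II, support | the 3d Huber distribution with the shift activation (Appendix F) |
| III, free uncertainties | the Projected Huber Distribution with fixed $a$ (Appendix F) |
| IV, convex exact loss | the floored Huber head |

The second row also removes the eigenvalue threshold from the convexity guarantee of Mohlin et al. (2021), when the targets are bounded.

The obstruction comes from the outputs being unconstrained. By Proposition 4, an optimizer which stays inside the parameter cone has both kinds of convexity. For a network, the gamma head is a natural compromise, because it loses log-concavity only when the predicted relative depth error exceeds 100%.

Our results concern exact convexity of the log loss in the output. We do not bound how nonconvex a head must be, and we have run no training experiments. For general heads, Proposition 2 describes the prediction on one ball. It becomes global when that restriction identifies the distribution, as in Corollary 3.

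## 6 Conclusion

A continuous head with unconstrained outputs cannot combine log-concave predictions in front of the camera, independently adjustable position and uncertainties, and a convex negative log likelihood. Under a concentration assumption we determined how many output features a convex head can use locally. On a bounded depth range, one scalar shift gives a convex Lipschitz loss with seven outputs, at the price of relaxing one property for the least certain predictions.

# Appendix

## A Cores of log-concave densities

We use the following consequence of Lovász & Vempala (2007, Theorem 5.14). A log-concave density on $\mathbb R^3$ with mean zero and identity covariance is bounded above by an absolute constant. On the ball of radius $1/9$ about the origin, it is bounded below by a positive absolute constant.

By an affine change of variables, there is an absolute $c>0$ such that every log-concave density $p$ with core $E$ satisfies
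$$p\ge c/|E|\quad\text{on }E.\tag4$$
In particular, constraint II implies
$$\tau\le m_z.\tag5$$

There is also an absolute $K_0$ with
$$p(v)\le K_0|E|^{-1}\exp(-\|v-m\|_E/K_0).\tag6$$
To see this, make $E$ the unit ball and put $c_0=c/|E|$. If $p(v)\ge c_0/e$, the same bound holds on the convex hull of $v$ and $E$, which has volume at least $\pi|v|/3$. Hence $p<c_0/e$ on the sphere of some absolute radius $R_0$. Since $p(0)\ge c_0$, concavity of $\log p$ gives $p(v)\le c_0e^{-|v|/R_0}$ for $|v|\ge R_0$. Inside that sphere we use the uniform upper bound.

**Lemma 7:** There is an absolute $K$ with the following property. Suppose a log-concave density $p$ satisfies $p\ge c/(9|E'|)$ on an ellipsoid $E'$ with center $m'$. Then its mean $m$ and core $E$ satisfy
$$K^{-1}\|\cdot\|_{E'}\le\|\cdot\|_E\le K\|\cdot\|_{E'},\qquad \|m-m'\|_{E'}\le K,$$
and $p(v)\le K|E'|^{-1}\exp(-\|v-m'\|_{E'}/K)$ for all $v$.

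**Proof.** Make $E'$ the unit ball. By (4) and log-concavity, $p\ge c/(3\sqrt{|E||E'|})$ on $(m+E')/2$. Since $p$ integrates to one, $|E|$ is bounded below.

Applying (6) on $E'$ now shows that $|E|$ is bounded above and that $\|v-m\|_E$ is bounded for $|v|\le1$. Using both $v$ and $-v$, we see that $\|v\|_E$ and $\|m\|_E$ are bounded.

The semi-axes of $E$ are therefore bounded below. They are then also bounded above, because $|E|$ is. This proves the first two claims, and the third follows from (6). ∎

## B Proof of Proposition 1

Suppose a head satisfies I–IV, and fix $v_0=(x_0,z_0)\in X$. The shear $(x,z)\mapsto(x-zx_0/z_0,z)$ preserves all four constraints, after changing $\varepsilon_0$. The proof does not use the field of view, so we may assume $v_0=(0,z_0)$.

Define the continuous map $s(w)=(m,L^2)\in\mathbb R^6$. We will choose positive numbers $\tau_0,\delta,R$ in Step 4. Put $s_0=(v_0,\delta^2I)$.

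**Step 1: a continuous family of outputs.** Let $\xi=(\eta,\zeta,H)\in\mathbb R^6$, where $\eta\in\mathbb R^2$, $\zeta\in\mathbb R$ and $H$ is a symmetric $2\times2$ matrix. Let $E_\xi$ be the ray aligned ellipsoid with half-length $\tau_0$ and
$$L_\xi=\delta e^H,\qquad b_\xi=L_\xi\eta/z_0,\qquad m_\xi=(z_0+\tau_0\zeta)(b_\xi,1).$$
Write $2E_\xi$ for its dilation about its center. Our choice of constants will ensure that
$$\text{for }|\xi|\le R,\text{ the ellipsoid }2E_\xi\text{ lies in }X\text{ and is the core of a prediction.}\tag7$$

Cover the ball $\{|\xi|\le R\}$ by finitely many relatively open neighborhoods of points $\xi_j$, on which $E_\xi\subset2E_{\xi_j}$ and $|2E_{\xi_j}|\le9|E_\xi|$. Choose outputs $w_j$ with cores $2E_{\xi_j}$, and a subordinate partition of unity $\varphi_j$. Set
$$\sigma(\xi)=\sum_j\varphi_j(\xi)w_j .$$
Constraint IV and (4) give
$$p_{\sigma(\xi)}\ge\prod_jp_{w_j}^{\varphi_j(\xi)}\ge\frac c{9|E_\xi|}\quad\text{on }E_\xi .$$
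So Lemma 7 applies to $p_{\sigma(\xi)}$ with $E'=E_\xi$.

**Step 2: the moments of this family.** Restrict the norm comparison in Lemma 7 to vectors with zero depth. Together with the bound on the mean, it shows that $s(\sigma(\xi))$ belongs to the convex set
$$\mathcal N_\xi=\{(m,S):\|m-m_\xi\|_{E_\xi}\le K,\ \ K^{-2}L_\xi^2\preceq S\preceq K^2L_\xi^2\}.$$
This set also contains $g(\xi)=(m_\xi,L_\xi^2)$.

From (1), for $y\in\mathbb R^2$,
$$\|(\delta y,z_0)-m_\xi\|_{E_\xi}^2=|e^{-H}y-\eta|^2+\zeta^2.\tag8$$
If $s_0\in\mathcal N_\xi$, then $|(\eta,\zeta)|\le K$ and $\|H\|_{\rm op}\le\log K$. Hence there is an absolute $K_1$ such that
$$s_0\notin\mathcal N_\xi\quad\text{if }|\xi|\ge K_1.\tag9$$
We enlarge $K_1$ below, keeping it absolute.

**Step 3: the loss on a disc.** Let $V=\{(\delta y,z_0):|y|\le1\}\subset X$, and put
$$\Phi(w)=\max_{v\in V}\ell(w,v).$$
The function $\ell(w,\cdot)$ is finite and convex near $V$, hence continuous there. So $\Phi$ is finite, and it is convex by IV.

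If $s(w)=s_0$, then the core of $p_w$ contains $V$, whatever its slope. By (4) and (5),
$$s(w)=s_0\quad\Longrightarrow\quad\Phi(w)\le\log(\tau(w)\delta^2)+K_1\le M,\tag{10}$$
where $M=\log(z_0\delta^2)+K_1$.

For a lower bound, note that the maximum of the norm in (8) over $|y|\le1$ is at least each of $\|e^{-H}\|_{\rm op}$, $|\eta|$ and $|\zeta|$. Lemma 7 gives
$$\Phi(\sigma(\xi))\ge\log(\tau_0\delta^2)+\operatorname{tr}H+\frac{\|e^{-H}\|_{\rm op}+|\eta|+|\zeta|}{3K}-\log K .$$
If $h_1\le h_2$ are the eigenvalues of $H$, then $\operatorname{tr}H\ge|h_1|+|h_2|-4\max(-h_1,0)$. The term $e^{-h_1}/(3K)$ absorbs the negative part up to an absolute constant. Therefore
$$\Phi(\sigma(\xi))\ge\log(\tau_0\delta^2)+|\xi|/K_1-K_1.\tag{11}$$

**Step 4: the constants.** For $\tau_0<z_0$ put
$$R=K_1\big(2K_1+1+\log(z_0/\tau_0)\big).$$
Then $(R+2)\tau_0\to0$ as $\tau_0\to0$. By taking first $\tau_0$ and then $\delta$ small, we place all the ellipsoids $2E_\xi$ in an arbitrarily small neighborhood of $v_0$. Constraint III then gives (7).

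We have $R\ge K_1$, and (11) gives $\Phi(\sigma(\xi))\ge M+1$ for $|\xi|=R$.

By III there is also an output $w_*$ with $s(w_*)=s_0$ and half-length $e^{-2K_1-1}\tau_0$. By (10) and (11),
$$\Phi(w_*)\le\Phi(\sigma(\xi))-1\qquad\text{for all }|\xi|\le R .$$

**Step 5: extrapolation.** For $\lambda\ge0$ put $\sigma_\lambda=\sigma+\lambda(\sigma-w_*)$. Convexity gives
$$\Phi(\sigma_\lambda(\xi))\ge\Phi(\sigma(\xi))+\lambda.\tag{12}$$

Consider the Brouwer degree at $s_0$ of maps defined on $\{|\xi|\le R\}$. The degree is unchanged by homotopies which avoid $s_0$ on the boundary, and it is zero for a map which never equals $s_0$.

The smooth map $g$ equals $s_0$ only at $\xi=0$, where its derivative is invertible. So it has degree $\pm1$. By (9), the straight homotopy from $g$ to $s\circ\sigma$ avoids $s_0$ on the boundary. By (10) and (12), so does the homotopy $s\circ\sigma_\lambda$. Thus $s\circ\sigma_\lambda$ has degree $\pm1$ for every $\lambda$.

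For large $\lambda$, (11) and (12) give $\Phi\circ\sigma_\lambda>M$ on the whole ball. By (10), $s\circ\sigma_\lambda$ then never equals $s_0$. This is a contradiction. ∎

## C Upper bounds in Proposition 2

We use the following form of the Borsuk–Ulam theorem (Deimling, 1985, §4). Let $O\subset\mathbb R^{r+1}$ be bounded, open and symmetric, with $0\in O$. Every continuous $f:\partial O\to\mathbb R^r$ has a point with $f(u)=f(-u)$.

Let $Q$ have center $v_c=(x_c,z_c)$ and radius $\rho$, and put $\bar z=z_c+\rho$. Define
$$\Delta=\max\Big(\tfrac{4\pi}3\rho^2\bar z,\ |\mathrm{FOV}\cap\{z\le2\bar z\}|\Big),\qquad \varepsilon_Q=c/\Delta .$$
Let $q=p_{w_0}$ be confined to $Q$. In this section $s(w)\in\mathbb R^r$ denotes
$$\text{(a) }(m,L,b,\tau),\qquad\text{(b) }(m,L,b),\qquad\text{(c) }(m,L),\qquad\text{(d) }m .$$

We may assume $k>r$. Fix a subspace $W\subset\mathbb R^k$ of dimension $r+1$, and let
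$$Y=\{u\in W:s(w_0+u)=s(w_0-u)\}.$$
For $u\in Y$, let $p_\pm=p_{w_0\pm u}$ have cores $E_\pm$, and put $J(u)=E_+\cap E_-$. The two cores have the same center $m$. Hence
$$\psi(u)=\max_{v\in J(u)}|v-v_c|$$
is even and continuous on the closed set $Y$. Confinement gives $\psi(0)<\rho$.

**Step 1: cores with $\psi(u)\le\rho$.** We first show that $|E_\pm|\le\Delta$.

In classes (a)–(c), the cores share $m$, $L$ and $b$, so by (1) they are nested. Their common central disc lies in $Q$, so $\det L\le\rho^2$. Also $\tau_\pm\le\bar z$. This follows from (5) in classes (b) and (c), and from $E_\pm\subset Q$ in class (a). In class (d), both cores lie in $\mathrm{FOV}\cap\{z\le2\bar z\}$, by (4) and (5). This proves the volume bound.

By IV and (4),
$$q\ge\sqrt{p_+p_-}\ge\frac c{\sqrt{|E_+||E_-|}}\ge\varepsilon_Q\quad\text{on }J(u).\tag{13}$$
Thus $J(u)$ cannot touch $\partial Q$. In other words, $\psi$ never equals $\rho$.

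Inequality (13) also gives $|E_\pm|\ge c^2/(\Delta\|q\|_\infty^2)$. An ellipsoid inside a fixed bounded set, with volume bounded below, has all its semi-axes bounded below. Apply this to the smaller core in classes (a)–(c), and to both cores in class (d). It follows that $J(u)$ contains a ball about $m$ whose radius $\rho'>0$ is independent of $u$.

**Step 2: the set $Y_0=\{u\in Y:\psi(u)\le\rho\}$ is unbounded.** It is closed and symmetric, and contains $0$. By Step 1, $Y\setminus Y_0$ is closed as well.

If $Y_0$ were bounded, it would be compact. Its open $\varepsilon$-neighborhood $O$ in $W$ would then satisfy $\partial O\cap Y=\emptyset$ for small $\varepsilon$. This contradicts the Borsuk–Ulam theorem applied to $u\mapsto s(w_0+u)$.

**Step 3: a direction with no effect.** Take $u_n\in Y_0$ with $|u_n|\to\infty$. Pass to a subsequence such that $u_n/|u_n|\to e\in W$ and the common centers converge.

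By Step 1, some open ball $U\subset Q$ with rational center and radius lies in $J(u_n)$ for all large $n$. For $v\in U$, (4) gives
$$\ell(w_0\pm u_n,v)\le\log(\Delta/c).$$
Convexity extends this bound to the segment between the two outputs. Continuity extends it to the whole line $w_0+\mathbb Re$.

A finite convex function which is bounded above on a line is constant on every parallel line. So $e$ is a nonzero element of the subspace
$$\Lambda(U)=\{e'\in\mathbb R^k:\ p_{w+\lambda e'}=p_w\text{ on }U\text{ for all }w,\lambda\}.$$

**Step 4: one ball suffices.** There are countably many rational balls $U\subset Q$. If every $\Lambda(U)$ had codimension greater than $r$, a random subspace $W$ of dimension $r+1$ would almost surely meet all of them trivially. This contradicts Step 3.

So some $\Lambda(U)$ has codimension at most $r$, and we take $\Pi$ with this kernel. ∎

## D Proof of Proposition 4

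Put $\mu=\sqrt{\beta/\alpha}$. Differentiating under the integral and substituting $z=\mu/y$ gives
$$\partial_\beta Z=-\int_0^\mu\frac{e^{-\beta/z}}z\,dz=-\int_1^\infty e^{-y\sqrt{\alpha\beta}}\,\frac{dy}y .$$
By dominated convergence, $Z\to0$ as $\beta\to\infty$. Therefore
$$Z(\alpha,\beta)=\int_0^\infty\!\!\int_1^\infty e^{-y\sqrt{\alpha(\beta+u)}}\,\frac{dy}y\,du .$$
The function $\sqrt{\alpha(\beta+u)}$ is concave in $(\alpha,\beta)$, so each integrand is log-convex. Hölder's inequality shows that $\log Z$ is convex.

The other three terms of (2) are convex as well. They are a convex function of a linear map, a maximum of linear functions, and $-\log\det B$. ∎

## E The shift activation

### E.1 Proof of Proposition 5

The monotonicity assumption implies
$$F(\theta+u+\lambda\iota)\le F(\theta)\qquad\text{if }\lambda\ge|u|/\varrho.\tag{14}$$

Fix $\theta_0\in\operatorname{dom}F$. For large positive $t$, (14) gives $F(w+t\iota)\le F(\theta_0)\le\kappa t$. For large negative $t$, it gives $F(w+t\iota)\ge F(\theta_0)>\kappa t$. By monotonicity and lower semicontinuity, the admissible values of $t$ form a closed half-line. So $t(w)$ is finite.

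The epigraph of $t$ is the convex set $\{(w,t):F(w+t\iota)\le\kappa t\}$. Also (14) gives $t(w+u)\le t(w)+|u|/\varrho$. This proves part 1.

The function $F$ is continuous in the interior of its domain, so a strict inequality there would contradict the minimality of $t(w)$. At $w=\theta-F(\theta)\iota/\kappa$, the value $t=F(\theta)/\kappa$ is admissible, and by monotonicity no smaller value is. Whenever equality holds, this formula recovers $w$ from $\theta(w)$. This proves part 2.

The function $(w,t)\mapsto G(w+t\iota,v)+\kappa t$ is jointly convex and nondecreasing in $t$. Substituting the convex function $t(w)$ preserves convexity. This proves part 3. ∎

### E.2 Proof of Proposition 6

For the gamma head, the depth part of $F$ is $\log\int_0^\infty z^{\gamma-1}e^{-\alpha z}dz$. It is convex by Hölder's inequality and lower semicontinuous by Fatou's lemma. Its domain $\{\alpha,\gamma>0\}$ is open.

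If $|(\alpha',\gamma')-(1,1)|\le1/2$, then $\alpha'\ge\gamma'/e>0$, so $\alpha'z-\gamma'\log z\ge0$ for all $z>0$. The depth part is therefore nonincreasing in these directions. The term $-\log\det B$ is nonincreasing in positive semidefinite directions. Hence we can take $\varrho=1/2$.

For the floored head, the set $\{\alpha,\beta>0,\ \alpha\beta\ge a_0^2\}$ is closed and convex, and it is preserved by increasing either coordinate. The function $\log Z$ is continuous, convex and decreasing in both coordinates. Again we can take $\varrho=1/2$.

Let $v\in X_D$. Along $\iota$, the depth part of $G$ is nondecreasing, and the Huber part changes at rate at most $|x|\le\sqrt2D<\kappa$. Proposition 5 gives convexity.

In both cases $G(\cdot,v)$ is $\sqrt5D$-Lipschitz. Since $|\iota|=2$, the maps $t$ and $\theta$ are $2$-Lipschitz and $5$-Lipschitz respectively. So the loss has Lipschitz constant at most $(5\sqrt5+4)D<16D$.

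For both heads, $x-zB^{-1}\nu$ is centered and independent of $z$, and its covariance is a fixed multiple of $B^{-2}$. The predictions are therefore ray aligned, with any direction and any lateral covariance. It remains to consider the depth.

The gamma depth has mean $\gamma/\alpha$ and variance $\gamma/\alpha^2$, which can be chosen freely. The density is log-concave when $\gamma\ge1$, that is, when the standard deviation of the depth is at most its mean.

For the Projected Huber depth, $\mu_z$ is a scale parameter. The relative standard deviation is positive, continuous in $a$, and tends to zero as $a\to\infty$. Thus every sufficiently small value occurs with $a\ge a_0$.

This proves III for both heads. The remaining claims follow from part 2 of Proposition 5 and the formulas for the densities. ∎

## F Corollary 3 and optimality in Proposition 2

### F.1 Identification from a ball

**Lemma 8:** Let $n\ge2$. The function $y\mapsto h(|By-\nu|)$, known up to an additive constant on a nonempty open subset of $\mathbb R^n$, determines $B\succ0$ and $\nu$.

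The loss (2) on a nonempty open subset of $\{z>0\}$ determines all its parameters. This remains true if $\nu z$ is replaced by $\nu z+\nu_0$.

**Proof.** Suppose two parameter choices agree up to a constant. Shrink the open set until each stays on one branch of $h$. The Hessian has rank $n$ on the quadratic branch and rank $n-1$ on the linear branch, so the branches are the same.

On the quadratic branch, comparing coefficients gives the claim. On the linear branch, $|By-\nu|-|B'y-\nu'|$ is analytic outside at most two points. The complement of these points is connected, so the difference is constant everywhere. Both norms have minimum zero, so the constant is zero. Squaring and comparing coefficients gives the claim.

For (2), apply this at each fixed $z$ in an interval to recover $B$, $\nu$ and $\nu_0$. What remains is $\max(\alpha z,\beta/z)+\log Z(\alpha,\beta)$. On a smaller interval it determines the active branch, the coefficient of that branch, and hence $Z$. Since $Z$ is strictly decreasing in each argument, it also determines the other coefficient. ∎

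### F.2 Proof of Corollary 3

Shrink $X$ to a small ball. By Appendix E.2, an activation onto the Projected Huber family satisfies I–III. Proposition 1 gives the first claim.

Every head with values in this family is in class (c). Proposition 2 gives a ball on which the density depends on six linear features. By Lemma 8, so do its parameters. ∎

### F.3 Heads attaining the bounds

Fix a large number $N$, and use Proposition 5 with $\kappa=2D$.

**(a)** Take $G=h(|Bv-\nu|)$ and $F=-\log\det B$, with a symmetric $3\times3$ matrix $B$ and $\iota=(I,0)$. There are $6+3=9$ outputs. Part 3 of Proposition 5 applies because $|v|\le\sqrt3D<\kappa$. This head reaches every mean and covariance.

**(b)** Apply the shift to $G=h(|Bx-\nu z-\nu_0|)$ and $F=-\log\det B$, with $\iota=(I,0,0)$. This uses seven outputs. Multiply by the Projected Huber depth density with $a=N$ and $\mu_z=e^u$, where $u$ is an eighth output. The depth loss is
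$$N\max(ze^{-u},e^u/z)+u+\text{const},$$
which is convex in $u$.

**(c)** Use the same head with $\nu_0=0$. It is ray aligned and has six outputs.

**(d)** Let $l_1,\dots,l_4$ be the linear forms $z\pm x_1$ and $z\pm x_2$. On the field of view, take the density proportional to $e^{-\theta\cdot v}\prod_jl_j(v)^N$, with $\theta\in\mathbb R^3$.

Its log normalizing factor $F$ is convex and lower semicontinuous. It is finite exactly on the open cone of those $\theta$ for which $\theta\cdot v>0$ on $\mathrm{FOV}\setminus\{0\}$, and it is nonincreasing in the directions of that cone. Apply the shift with $\iota=(0,0,1)$, along which $G$ increases.

All four heads are log-concave and satisfy IV. Their moments are continuous by dominated convergence, and their activations are injective. The restriction of a prediction to any ball in $X_D$ determines its parameters. This follows from Lemma 8 in (a)–(c), and from the gradient of the log density in (d).

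It remains to find a confined prediction. Choose

- in (a), $B=NI$ and $\nu=Nv_c$;
- in (b) and (c), $B=NI$, $\nu=Nx_c/z_c$, $\nu_0=0$ and $e^u=z_c$;
- in (d), $\theta=N\sum_j\nabla l_j/l_j(v_c)$.

In each case the density is at most a constant times $N^3e^{-N\Psi(v)}$, where $\Psi$ is respectively
$$|v-v_c|,\qquad \Big|x-\frac{zx_c}{z_c}\Big|+\max\Big(\frac z{z_c},\frac{z_c}z\Big)-1,\qquad \sum_j\Big(\frac{l_j(v)}{l_j(v_c)}-1-\log\frac{l_j(v)}{l_j(v_c)}\Big).$$
Here we use $h(s)\ge s-1/2$, and bound the normalizing integral from below on a ball of radius $1/N$ about $v_c$.

Each $\Psi$ is convex and nonnegative, and vanishes only at $v_c$. It therefore grows at least linearly outside any neighborhood of $v_c$. As $N\to\infty$, the density tends to zero uniformly on $\partial Q$, and its second moment about $v_c$ tends to zero. For large $N$ the prediction is confined to $Q$. ∎
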